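\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem,float,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}[theorem]
\newtheorem{definition}{Definition}[section]

\newcommand{\E}{\mathop{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bo}{\mathbf{o}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Dec}{\mathrm{Dec}}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\tr}{tr}

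\title{The Optimal Trade-off Between Time and Samples\\ for Privately Learning Large-Margin Halfspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A halfspace with margin $\gamma$ can be privately learned from $\tilde O(1/\alpha\eps\gamma^2)$ samples, either in polynomial time with approximate differential privacy, or in time exponential in $1/\gamma^2$ with pure differential privacy. We determine the whole trade-off for pure privacy. For every $1\le k\le 1/\gamma^2$ we give a learner that runs in time $d\cdot 2^{\tilde O(k)}$ and uses $\tilde O(1/\alpha\eps\gamma^3\sqrt{k})$ samples. Under the randomized Exponential Time Hypothesis, no learner that outputs a halfspace can improve the exponent of $\gamma$ at any point of this curve. In particular, the optimal exponent in polynomial time is exactly $3$. The lower bound extends to approximate privacy, where it shows that the $\sqrt{\log(1/\delta)}$ overhead of noisy gradient descent is computationally necessary, although it is statistically unnecessary.
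\end{abstract}

\section{Introduction}

A learner that handles sensitive records may have to pay for \emph{differential privacy (DP)}~\cite{DMNS06} with more data, with more computation, or with both. The two costs are usually studied separately. The exponential mechanism~\cite{MT07} often attains the best sample complexity, by weighing exponentially many hypotheses. Noisy convex optimization~\cite{BST14} is fast, but tends to need either more samples or a weaker form of privacy. We rarely know whether this choice is forced, or what lies between the two options.

Learning a \emph{large-margin halfspace} is a basic instance. Here unit vectors $\x\in\R^d$ carry labels $y\in\{\pm1\}$ with $y\ip{\w^*}{\x}\ge\gamma$ for an unknown unit vector $\w^*$, and we want a halfspace with error at most $\alpha$. Nguyen, Ullman, and Zakynthinou~\cite{NUZ20} used random projections to show that $\tilde O(1/\alpha\eps\gamma^2)$ samples suffice in any dimension. They gave two algorithms. One runs in polynomial time and satisfies $(\eps,\delta)$-DP. The other satisfies $(\eps,0)$-DP, or \emph{pure} DP, and takes time $2^{\tilde O(1/\gamma^2)}$.

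They also remark that the known efficient versions of the exponential mechanism would need more samples. Indeed, running it with the hinge loss after the projection needs $\tilde O(1/\alpha\eps\gamma^3)$. We ask how many samples pure privacy requires for a given running time.

\subsection{Results}

For running times $T$ between polynomial and $2^{1/\gamma^2}$, the answer is
\[
n\;\approx\;\frac{1}{\alpha\eps\gamma^{3}\sqrt{\log T}} .
\]
Theorem~\ref{th:UB} gives an algorithm with this sample complexity. Theorem~\ref{th:LB} shows that the exponent of $\gamma$ cannot be improved anywhere in the range, assuming the randomized Exponential Time Hypothesis (ETH). So polynomial time costs a full factor of $1/\gamma$ in samples, and the optimal sample complexity requires time $2^{(1/\gamma)^{2-o(1)}}$. Table~\ref{table:results} summarizes the bounds.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.6}
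\begin{tabular}{|l|c|c|c|}
\hline
 & Sample Complexity & Running Time & Privacy\\ \hline
\cite{NUZ20} & $1/\alpha\eps\gamma^2$ & $d\cdot2^{\tilde O(1/\gamma^2)}$ & $(\eps,0)$\\ \hline
\cite{NUZ20} with \cite{BST14} & $1/\alpha\eps\gamma^3$ & polynomial & $(\eps,0)$\\ \hline
Theorem~\ref{th:UB} & $1/\alpha\eps\gamma^{3-\kappa/2}$ & $d\cdot2^{\tilde O(1/\gamma^\kappa)}$ & $(\eps,0)$\\ \hline\hline
Theorem~\ref{th:LB} rules out & $1/\alpha\eps\gamma^{s}$, \ $s<3-\kappa/2$ & $2^{\tilde O(1/\gamma^\kappa)}$ & $(\eps,0)$\\ \hline
Theorem~\ref{th:LB} rules out & $\log^{v}(1/\delta)/\alpha\eps\gamma^2$, \ $v<1/2$ & polynomial & $(\eps,\delta)$\\ \hline
\end{tabular}
\caption{Upper bounds, and lower bounds under ETH. Here $0\le\kappa<2$. Sample complexities omit logarithmic factors, except for those that depend on $\delta$.}
\label{table:results}
\end{table}

The lower bound has two further consequences. The first concerns approximate privacy. With the standard concentrated-DP analysis of noisy gradient descent~\cite{BS16}, the efficient algorithm of~\cite{NUZ20} uses $\tilde O(\sqrt{\log(1/\delta)}/\alpha\eps\gamma^2)$ samples. An inefficient learner needs no dependence on $\delta$ at all, but an efficient one cannot lower the power of $\log(1/\delta)$. The second does not involve privacy. Hinge loss minimization approximates the best $\gamma$-margin error within a factor $O(1/\gamma)$. Corollary~\ref{cor:agnostic} shows that no polynomial-time algorithm that outputs a halfspace achieves $(1/\gamma)^{1-\Omega(1)}$.

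Our algorithm runs the exponential mechanism with a bounded ramp loss of width about $1/\sqrt k$. The resulting density is not log-concave. However, we can cut its domain into $n^{O(k)}$ convex pieces, on each of which it is either negligible or nearly log-concave.

Our lower bound has a privacy part and a complexity part. Suppose that all but a few examples are orthogonal to a vector $\xi$. Without those few examples the direction of $\xi$ is completely unknown, so the output of a private learner must be nearly orthogonal to $\xi$. We build a separable distribution in which the obvious solution is correlated with such a $\xi$, and $\xi$ encodes a satisfying assignment of a formula. To remain private, the learner has to find a sparse approximate solution of a linear system. We then prove that finding one is hard, with essentially optimal parameters.

Two limits of the lower bound should be kept in mind. Like the definition in~\cite{NUZ20}, it concerns learners that output a halfspace. It also uses small error parameters, with $\log(1/\alpha)$ an arbitrarily small power of $1/\gamma$. It therefore settles sample bounds of the form in Table~\ref{table:results}, which are nearly linear in $1/\alpha$, but it does not settle the case of constant $\alpha$.

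\subsection{Related Work}

After~\cite{NUZ20}, dimension-free private learners were obtained by boosting~\cite{BCS20}, for kernels and networks~\cite{BMS22}, and for unknown margins~\cite{WZW25}. Adversarial robustness~\cite{GKMN21} and the online model~\cite{BF26} have also been studied. To our knowledge, these works neither improve the first two rows of Table~\ref{table:results} nor show that they are optimal.

Pure privacy can be achieved efficiently with nearly optimal sample complexity for mean estimation~\cite{HKM22}, and it is closely tied to robustness~\cite{HKMN23,AUZ23}. Georgiev and Hopkins~\cite{GH22} derived computational gaps for private sparse mean estimation from the fact that a private algorithm with very high success probability is robust. Our lower bound needs only constant success probability and a worst-case assumption. Its privacy step is a group privacy argument in the style of packing bounds~\cite{HT10}.

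Without privacy, the closest work is that of Diakonikolas, Kane, and Manurangsi~\cite{DKM19}. They approximate the best margin error within a factor $V$ in time exponential in $\tilde O(1/(V\gamma)^2)$, and show under ETH that this is optimal for constant $V$. Corollary~\ref{cor:agnostic} shows that it is optimal for all polynomial $V$. Daniely, Linial, and Shalev-Shwartz~\cite{DLS14} proved a barrier near $1/\gamma$ for kernel and convex surrogate methods. Encoding an equation by two examples goes back at least to~\cite{ABSS97,GR09}.

Several ingredients of our proofs come from elsewhere. The sampler combines an enumeration of Perceptron runs, in the spirit of~\cite{BS00,DKM19}, with a grid over a few large eigenvalues, as in~\cite{KLR22}. The hard linear systems use quasi-linear PCPs~\cite{BS08,Din07}, tensor codes~\cite{BS06}, and the lossless expanders of~\cite{GUV09}. Such expanders are known to preserve the $\ell_1$ norm of sparse vectors~\cite{BGIKS08}. Transporting a label along short paths is a familiar argument from the study of near-coverings~\cite{DM22}.

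\section{Preliminaries}

\subsection{Learning Halfspaces}

We write $\|\cdot\|$ for the Euclidean norm and $\mathcal B^m$ for the unit ball of $\R^m$. Let $D$ be a distribution of labeled unit vectors $(\x,y)$. It has \emph{margin $\gamma$} if some unit vector $\w^*$ satisfies $y\ip{\w^*}{\x}\ge\gamma$ almost surely. The error of $\w$ is $\mathrm{err}_D(\w)=\Pr_D[y\ip{\w}{\x}\le0]$, so ties count as mistakes.

\begin{definition}
An algorithm is an \emph{$(\alpha,\beta,\gamma)$-learner with sample complexity $n$} if, for every $D$ with margin $\gamma$, on input $S\sim D^n$ it outputs $\w\in\R^d$ such that $\mathrm{err}_D(\w)\le\alpha$ with probability at least $1-\beta$.
\end{definition}

We assume $\alpha,\beta,\gamma\le 1/2$ and $\eps\le1$. The notation $\tilde O$ hides a fixed power of $\log(1/\alpha\beta\eps\gamma)$. In lower bounds it may also hide a fixed power of $\log d$, so that time $2^{\tilde O(1)}$ includes polynomial time. It never hides a dependence on $\delta$.

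We use ETH only through the following consequence~\cite{IPZ01}: no bounded-error randomized algorithm decides satisfiability of 3-CNF formulas with $\nu$ clauses in time $2^{\nu^{1-\Omega(1)}}$.

\subsection{Differential Privacy}

\begin{definition}[\cite{DMNS06}]
An algorithm $\mathcal A$ is \emph{$(\eps,\delta)$-differentially private} if $\Pr[\mathcal A(S)\in O]\le e^\eps\Pr[\mathcal A(S')\in O]+\delta$ for all events $O$ and all samples $S,S'$ that differ in one example.
\end{definition}

Iterating the definition gives \emph{group privacy}: if $S$ and $S'$ differ in at most $Z$ examples, then
\begin{equation}\label{eq:group}
\Pr[\mathcal A(S)\in O]\le e^{\eps Z}\bigl(\Pr[\mathcal A(S')\in O]+Z\delta\bigr).
\end{equation}

\section{A Pure Differentially Private Algorithm for Every Running Time}\label{sec:alg}

Let $C$ be a sufficiently large absolute constant and let $1\le k\le1/\gamma^2$ be an integer. Set
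\[
m=\left\lceil \frac{C\ln(n/\beta)}{\gamma^2}\right\rceil,\qquad
\Gamma=m\ln\frac{17\sqrt m}{\gamma}+\ln\frac{C}{\beta\eps},\qquad
\mathcal W=\frac{\gamma}{8\sqrt m}\mathbb Z^m\cap[-1,1]^m .
\]
Then $e^{-\Gamma}\le\beta\eps/(C|\mathcal W|)$. Define the ramp
\[
\psi(x)=\begin{cases}0&x\le0,\\ x&0\le x\le1,\\ x-(x-1)^2/4&1\le x\le3,\\ 2&x\ge3.\end{cases}
\]
It is nondecreasing, it is convex on $(-\infty,1]$, and $\psi(x)+x^2/4$ is convex on $\R$. Given the projected examples $\z_1,\dots,\z_n\in\mathcal B^m$ defined in Algorithm~\ref{alg:main}, let
\[
x_i(\w)=\sqrt k\,\Bigl(\frac\gamma4-\ip{\w}{\z_i}\Bigr),\qquad
\Phi(\w)=\Gamma\|\w\|^2+\frac\eps8\sum_{i=1}^n\psi(x_i(\w)).
\]
Consider the measure that has density $e^{-\Phi}$ with respect to the uniform distribution on $\mathcal B^m$, together with an atom of weight $e^{-2\Gamma}$ at the origin. Let $P_S$ be its normalization.

\begin{algorithm}[H]
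\caption{$\mathcal A_{k}(S)$}\label{alg:main}
\begin{algorithmic}[1]
\State Draw $A$ uniformly from $\{\pm1/\sqrt m\}^{m\times d}$.
\State For each $(\x_i,y_i)\in S$, let $\z_i\gets y_iA\x_i/\|A\x_i\|$, or $\z_i\gets\mathbf 0$ if $A\x_i=\mathbf 0$.
\State Draw $\w$ approximately from $P_S$, using Lemma~\ref{lem:sample}.
\State Round each coordinate of $\w$ toward zero to obtain $\hat\w\in\mathcal W$.
\State With probability $\beta/4$, replace $\hat\w$ by a uniformly random element of $\mathcal W$.
\State \Return $A^\top\hat\w$.
\end{algorithmic}
\end{algorithm}

The new ingredient is the following lemma, which we prove in Appendix~\ref{app:sample}.

\begin{lemma}[Sampling]\label{lem:sample}
Let $n\ge\Gamma/\eps$. For all $\z_1,\dots,\z_n\in\mathcal B^m$, one can sample in time $n^{O(k)}$ from a distribution within total variation distance $O(e^{-\Gamma})$ of a distribution $P'$ that satisfies $e^{-\eps/8}P_S\le P'\le e^{\eps/8}P_S$. The implied constant in the distance does not depend on $C$.
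\end{lemma}

The projection and the generalization step follow~\cite{NUZ20}.

\begin{lemma}[Random projection,~\cite{Ach03,NUZ20}]\label{lem:JL}
If $D$ has margin $\gamma$, then with probability at least $1-\beta/4$ some unit vector $\w_A\in\R^m$ satisfies $\ip{\w_A}{\z_i}\ge\gamma/2$ for all $i$.
\end{lemma}

\begin{lemma}[Generalization,~\cite{AB09}]\label{lem:VC}
Given $n$ independent examples in $\R^m$, except with probability $4(2n+1)^{m}e^{-\alpha n/16}$, every halfspace through the origin with empirical error at most $\alpha/4$ has error at most $\alpha$.
\end{lemma}

\begin{theorem}[Sample complexity and running time]\label{th:UB}
Algorithm $\mathcal A_k$ is an $(\alpha,\beta,\gamma)$-learner with sample complexity
\[
n=\tilde O\Bigl(\frac1{\alpha\eps\gamma^3\sqrt k}\Bigr)
\]
and running time $d\cdot n^{O(k)}$.
\end{theorem}

\begin{proof}
Choose $n$ so that $n\ge C\,\Gamma\ln(n)/(\alpha\eps\gamma\sqrt k)$. This holds for a value of the stated order. It implies $n\ge\Gamma/\eps$, because $\gamma\sqrt k\le1$, so the running time follows from Lemma~\ref{lem:sample}.

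\begin{claim}\label{cl:emp}
On the event of Lemma~\ref{lem:JL}, with probability at least $1-\beta/4$, the vector $\hat\w$ of Step 4 satisfies $\ip{\hat\w}{\z_i}\le0$ for at most $\alpha n/4$ indices $i$.
\end{claim}

\begin{proof}[Proof of Claim~\ref{cl:emp}]
The ball of radius $\gamma/8$ around $\frac34\w_A$ lies in $\mathcal B^m$. On it every $x_i(\w)$ is at most $0$, so $\Phi\le\Gamma$. The normalizing constant of $P_S$ is therefore at least $e^{-\Gamma}(\gamma/8)^m$. The atom and the region $\{\Phi>2\Gamma\}$ have total weight at most $2e^{-2\Gamma}$, so their probability under $P_S$ is at most $2e^{-\Gamma}(8/\gamma)^m\le2\beta/C$. By Lemma~\ref{lem:sample}, with probability at least $1-\beta/4$ we have $\Phi(\w)\le2\Gamma$, and hence $\sum_i\psi(x_i(\w))\le16\Gamma/\eps$.

Rounding moves $\w$ by at most $\gamma/8$. Thus $\ip{\hat\w}{\z_i}\le0$ implies $\psi(x_i(\w))\ge\gamma\sqrt k/8$. The number of such indices is at most $128\Gamma/(\eps\gamma\sqrt k)\le\alpha n/4$.
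\end{proof}

For each fixed $A$ the vectors $\z_i$ are independent and identically distributed. So Lemma~\ref{lem:VC} applies, and by our choice of $n$ it fails with probability at most $\beta/4$. Moreover, $y\ip{A^\top\hat\w}{\x}=\ip{\hat\w}{yA\x}$. A union bound over Lemma~\ref{lem:JL}, Claim~\ref{cl:emp}, Step 5, and Lemma~\ref{lem:VC} completes the proof.
\end{proof}

\begin{theorem}[Privacy guarantee]\label{th:priv}
Algorithm $\mathcal A_k$ is $(\eps,0)$-differentially private.
\end{theorem}

\begin{proof}
The matrix $A$ does not depend on the data, so fix it. Let $S,S'$ differ in one example. Since $0\le\psi\le2$, their functions $\Phi$ differ by at most $\eps/4$, and so $P_S\le e^{\eps/2}P_{S'}$. Let $\pi_S$ be the distribution of $\hat\w$ after Step 5. Applying Lemma~\ref{lem:sample} to both samples gives, for each $\bv\in\mathcal W$,
\[
\pi_S(\bv)\le e^{3\eps/4}\pi_{S'}(\bv)+O(e^{-\Gamma}).
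\]
Step 5 ensures that $\pi_{S'}(\bv)\ge\beta/(4|\mathcal W|)\ge Ce^{-\Gamma}/(4\eps)$. For large $C$ we conclude that $\pi_S(\bv)\le(e^{3\eps/4}+\eps/4)\pi_{S'}(\bv)\le e^\eps\pi_{S'}(\bv)$.
\end{proof}

\section{A Matching Lower Bound}\label{sec:lb}

\begin{theorem}\label{th:LB}
Assume ETH. Fix $\eps\in(0,1]$ and constants $s\ge2$, $\kappa\ge0$, and $0<c\le2$ such that
\[
s+\frac\kappa2<2+\frac c2 .
\]
Let $\delta=\exp(-1/\gamma^{c})$. No algorithm is, for all $d,\alpha,\gamma$, an $(\eps,\delta)$-differentially private $(\alpha,\frac1{10},\gamma)$-learner with sample complexity $\tilde O(1/\alpha\eps\gamma^{s})$ and running time $2^{\tilde O(1/\gamma^{\kappa})}$.
\end{theorem}

Taking $c=2$ rules out pure DP whenever $s+\kappa/2<3$, while Theorem~\ref{th:UB} attains $s+\kappa/2=3$. Taking $\kappa=0$ and $s=2+cv$ gives the last row of Table~\ref{table:results}.

We reduce from a problem about sparse solutions of linear systems. Given a threshold $\tau$, call an entry of a vector \emph{large} if its absolute value exceeds $\tau$. The next theorem is proved in Appendix~\ref{app:sparse}.

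\begin{theorem}[Sparse solutions]\label{th:sparse}
Fix $a>0$ and $0<\zeta<1$. For large $\nu$, put
\[
\tau=\nu^{-a},\qquad K=\lceil\nu^{1+\zeta}\rceil,\qquad G=\lfloor\nu^{1-\zeta}/\tau\rfloor .
\]
Given a 3-CNF formula $\varphi$ with $\nu$ clauses, one can compute in time $2^{\nu^\zeta}$ a matrix $H$ with entries in $\{0,\pm1\}$ and at most three nonzeros per row, a set $J$ of its columns, and a distinguished column $0\in J$, with the following properties.
\begin{enumerate}[label=(\roman*)]
\item If $\varphi$ is satisfiable, there is a family of $0/1$ vectors $\bu^\rho$ with $H\bu^\rho=\mathbf 0$, $u^\rho_0=1$, and at most $K$ ones each. The family has between $G+1$ and $2G+2$ members, and their supports are disjoint outside $J$.
\item If $\varphi$ is unsatisfiable, every real vector $\bu$ with $\|H\bu\|_\infty\le\tau$ and at most $G$ large entries has $|u_i|\le1/4$ for all $i\in J$.
\end{enumerate}
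\end{theorem}

Two features make the lower bound tight: the sparsity $K$ is nearly linear in $\nu$, and the gap $G/K$ is nearly $1/\tau$.

\begin{proof}[Proof of Theorem~\ref{th:LB}]
Suppose that such a learner exists. By the hypothesis on $s,\kappa,c$, there is $g>0$ with $g(2+c/2-s)>1/2$ and $\kappa g<1$. Put $a=(cg-1)/2$, so that $a>(s-2)g\ge0$. Apply Theorem~\ref{th:sparse} to a formula $\varphi$, with a sufficiently small constant $\zeta$, and let $N$ be the number of columns of $H$. Set
\[
\Lambda=K/\tau^2,\qquad R=\lceil\Lambda^{2/c-1}\rceil,\qquad \gamma=\frac{\tau}{8\sqrt{KR}} .
\]
Then $1/\gamma=\nu^{g+O(\zeta)}$ and $\delta\le e^{-\Lambda}$. For pure privacy, $c=2$ and $R=1$.

\paragraph{The distribution.}
Let $d_0=R(N+1)+1$. Write vectors of $\R^{d_0}$ as $\omega=(\bu_1,p_1,\dots,\bu_R,p_R,q)$, with $\bu_j\in\R^N$ and $p_j,q\in\R$. The corresponding basis vectors are $\be_{j,i}$, $\be_{p_j}$, and $\be_q$. Let $\mathcal H$ be the list of coefficient vectors of the homogeneous system
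\begin{equation}\label{eq:system}
H\bu_j=\mathbf 0,\qquad u_{j,0}-\frac{p_j}{\sqrt K}-\frac{q}{\sqrt{KR}}=0\qquad(1\le j\le R).
\end{equation}
Each has norm at most $\sqrt3$. Let $d=2d_0+\lceil\gamma^{-4}\rceil$ and let $\mathbf b_1,\dots,\mathbf b_d$ be the standard basis of $\R^d$. Draw a uniformly random linear isometry $U:\R^{d_0}\to\R^d$, and put $\bo=4\gamma\,U\be_q$. The distribution $D_U$ is supported on the following vectors, each scaled to unit length and labeled $+1$:
\begin{itemize}
\item the \emph{hard} examples $\bo\pm U\bh$ for $\bh\in\mathcal H$ and $\bo\pm\mathbf b_i$ for $i\le d$, each with probability $2\alpha$;
\item the \emph{soft} examples $\bo\pm U\be_{j,i}$, each with probability $\alpha/(RG)$.
\end{itemize}
We define $\alpha$ so that these probabilities sum to one. Then $\log(d/\alpha\gamma)=O(\nu^\zeta)$.

Let $n$ be the sample complexity of the learner for these parameters. We have $\eps\alpha n\le\nu^{sg+O(\zeta)}$, whereas $RG/\tau^2=G/(64K\gamma^2)\ge\nu^{2g+a-O(\zeta)}$. Since $sg<2g+a$, for small $\zeta$ and large $\nu$,
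\begin{equation}\label{eq:few}
\eps\alpha n\le\frac{RG}{1024\,\tau^2}.
\end{equation}

\paragraph{The reduction.}
Run the learner on $n$ samples from $D_U$, within its time bound. Let $\w$ be the output and write $U^\top\w=(\bu_1,p_1,\dots,q)$. Reject if $q\le0$, and otherwise rescale $\w$ so that $q=\sqrt{KR}$. Accept if some $\bu_j$ satisfies $\|H\bu_j\|_\infty\le\tau$, has at most $G$ large entries, and has an entry in $J$ of absolute value above $1/4$.

This takes time $2^{\nu^{\kappa g+O(\zeta)}}=2^{\nu^{1-\Omega(1)}}$.\footnote{To implement the reduction with finite precision, round the coordinates of every example to multiples of $2^{-d}$. The rounded examples can be generated in time $\mathrm{poly}(d)$ each, up to total variation distance $o(1)$ overall. Rounding acts on each example separately, so Claim~\ref{cl:orth} is unaffected. The slack in Claim~\ref{cl:margin}, and between $\tau/2$ and $\tau$ in~\eqref{eq:hard}, absorbs the rounding errors.} By Theorem~\ref{th:sparse}(ii), an unsatisfiable formula is never accepted. It remains to show that a satisfiable formula is accepted with probability $9/10-o(1)$. We use the standard fact that a uniformly random unit vector $\bv$ in a subspace of dimension $d'$ satisfies, for every fixed $\w$,
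\begin{equation}\label{eq:cap}
\Pr\bigl[|\ip{\w}{\bv}|>\theta\|\w\|\bigr]\le2e^{-d'\theta^2/2}.
\end{equation}

\begin{claim}\label{cl:margin}
With probability $1-o(1)$, the distribution $D_U$ has margin $\gamma$.
\end{claim}

\begin{proof}[Proof of Claim~\ref{cl:margin}]
The unit vector $\omega^\circ=(\be_q-R^{-1/2}\sum_j\be_{p_j})/\sqrt2$ solves~\eqref{eq:system} and is orthogonal to every $\be_{j,i}$. Also $\ip{U\omega^\circ}{\bo}=2\sqrt2\,\gamma$. By~\eqref{eq:cap}, we have $\|U\omega^\circ\|_\infty\le\gamma/2$ except with probability $2de^{-d\gamma^2/8}\le 2de^{-\sqrt d/8}$. In that case $U\omega^\circ$ has inner product more than $2.3\gamma$ with every listed vector, and these vectors have norm at most $2$.
\end{proof}

Now suppose that $\varphi$ is satisfiable. For each $j$ and $\rho$, let $\xi_{j,\rho}\in\R^{d_0}$ have $\bu_j=\bu^\rho$ and $p_j=\sqrt K$, with all other coordinates zero. It solves~\eqref{eq:system}, it is orthogonal to $\be_q$, and $\|\xi_{j,\rho}\|^2\le2K$. Privacy enters only through the next claim.

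\begin{claim}\label{cl:orth}
With probability $1-o(1)$, for all $j$ and $\rho$,
\begin{equation}\label{eq:orth}
|\ip{\w}{U\xi_{j,\rho}}|\le\frac K4\cdot\frac{\|\w\|}{\tau\sqrt d}.
\end{equation}
\end{claim}

\begin{proof}[Proof of Claim~\ref{cl:orth}]
Fix $\xi=\xi_{j,\rho}$. We generate $S$ by drawing $n$ positions in the list of examples, independently of $U$. Let $Z$ be the number of draws of soft examples $\bo\pm U\be_{j,i}$ with $u^\rho_i=1$. Replace these draws by $\bo+\mathbf b_1$ to obtain $S'$.

Given the positions, $S'$ depends only on the restriction of $U$ to $\xi^\perp$. Conditioned on that restriction, $U\xi/\|\xi\|$ is a uniformly random unit vector in a subspace of dimension at least $d/2$, and it is independent of the output on $S'$. Apply~\eqref{eq:cap} with $\theta^2=\Lambda/(32d)$. It shows that the output on $S'$ violates~\eqref{eq:orth} with probability at most $2e^{-\Lambda/128}$.

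The variable $Z$ is binomial with mean at most $2K\alpha n/(RG)$. Using $e^\eps-1\le2\eps$ and~\eqref{eq:few},
\[
\E e^{\eps Z}\le\exp\Bigl(\frac{4\eps\alpha nK}{RG}\Bigr)\le e^{\Lambda/256}.
\]
Apply~\eqref{eq:group} with $U$ and the positions fixed, and then average over both. The output on $S$ violates~\eqref{eq:orth} with probability at most $e^{\Lambda/256}(2e^{-\Lambda/128}+n\delta)$. This is $e^{-\Omega(\nu)}$, because $\Lambda\ge\nu$, $\delta\le e^{-\Lambda}$, and $\log n=O(\nu^\zeta)$. There are only $\mathrm{poly}(\nu)$ pairs $(j,\rho)$.
\end{proof}

By the two claims, with probability $9/10-o(1)$ the output has error at most $\alpha$ and satisfies~\eqref{eq:orth}, which is invariant under rescaling. It then classifies every hard example correctly. Adding the inequalities for $\bo+\mathbf b_1$ and $\bo-\mathbf b_1$ gives $q>0$. After rescaling, $\ip{\w}{\bo}=\tau/2$, and the hard examples give
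\begin{equation}\label{eq:hard}
|\ip{U^\top\w}{\bh}|<\tau/2\quad\text{for all }\bh\in\mathcal H,\qquad \|\w\|_\infty<\tau/2 .
\end{equation}
In particular $\|\w\|\le\tau\sqrt d$, so~\eqref{eq:orth} yields $|\ip{\w}{U\xi_{j,\rho}}|\le K/4$ for all $j,\rho$.

Each large entry of a vector $\bu_j$ causes a mistake on a soft example. Hence some $\bu_j$ has at most $G$ large entries. The family in Theorem~\ref{th:sparse}(i) has more than $G$ members, so for some $\rho$ the vector $\bu_j$ has no large entry in $\mathrm{supp}(\bu^\rho)\setminus J$. Suppose that $|u_{j,i}|\le1/4$ for all $i\in J$. Then $\ip{\bu_j}{\bu^\rho}\le K/4$, and~\eqref{eq:hard} gives $p_j/\sqrt K\le u_{j,0}-1+\tau\le-3/4+\tau$. Therefore
\[
\ip{\w}{U\xi_{j,\rho}}=\ip{\bu_j}{\bu^\rho}+\sqrt K\,p_j\le K(-1/2+\tau)<-K/4,
\]
a contradiction. So the reduction accepts, and ETH fails.
\end{proof}

The same linear systems give a tight bound for learning with noise, with no privacy requirement.

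\begin{corollary}\label{cor:agnostic}
Assume ETH, and let $v,\kappa\ge0$ satisfy $v+\kappa/2<1$. Suppose we are promised that some unit vector has margin $\gamma$ on all but an $\alpha\gamma^{v}$ fraction of $D$. No algorithm with running time $2^{\tilde O(1/\gamma^\kappa)}$ finds, with probability $9/10$ and for all $d,\alpha,\gamma$, a halfspace with error at most $\alpha$.
\end{corollary}

\begin{proof}
Choose $g$ with $g(1-v)>1/2$ and $\kappa g<1$. Apply Theorem~\ref{th:sparse} with $a=g-1/2>vg$ and small $\zeta$. Give probability $2\alpha$ to each example $\tau\be_0\pm\bh$, where $\bh$ is a row of $H$, and probability $\alpha/G$ to each example $\tau\be_0\pm\be_i$. As before, examples are normalized and labeled $+1$, and $\alpha$ makes the total one. Let $\gamma=\tau/(3\sqrt K)=\nu^{-g-O(\zeta)}$.

If $\varphi$ is satisfiable, then $\bu^\rho/\|\bu^\rho\|$ has margin $\gamma$ outside a set of probability at most $\alpha K/G\le\alpha\gamma^v$. Conversely, any $\bu$ with error at most $\alpha$ has $u_0>0$. After scaling to $u_0=1$, it has $\|H\bu\|_\infty\le\tau$ and at most $G$ large entries, so $\varphi$ is satisfiable. The algorithm would thus decide $\varphi$ in time $2^{\nu^{\kappa g+O(\zeta)}}$.
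\end{proof}

\appendix

\section{Proof of Lemma~\ref{lem:sample}}\label{app:sample}

We use the standard algorithms for log-concave functions.

\begin{lemma}[\cite{LV06}]\label{lem:LV}
Let $\Omega\subseteq\mathcal B^m$ be a convex set that contains a known ball of radius $r_0$, and let $\Psi:\Omega\to[0,M]$ be convex, both given by oracles. In time polynomial in $m$, $M$, $\log(1/r_0)$, $1/\eta$, and $\log(1/\delta_0)$, one can
\begin{enumerate}[label=(\roman*)]
\item estimate $\int_\Omega e^{-\Psi}$ within a factor $e^{\pm\eta}$, except with probability $\delta_0$, and
\item sample from the density proportional to $e^{-\Psi}$ on $\Omega$, within total variation distance $\delta_0$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
Note that $k\le m\le\Gamma\le\eps n$.

\emph{Cells.} Let $\lambda=1/(4\sqrt k)$. For $\w\in\mathcal B^m$, consider the following Perceptron run, starting from $\bg=\mathbf 0$. While there is a pair $(i,\sigma)\in\{1,\dots,n\}\times\{\pm1\}$ with $\sigma\ip{\w-\bg}{\z_i}>\lambda$, take the first such pair and add $\lambda\sigma\z_i$ to $\bg$. Each step decreases $\|\w-\bg\|^2$ by more than $\lambda^2$, so there are at most $16k$ steps.

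The vectors $\w$ that produce a given sequence of steps form a \emph{cell}. A cell is cut out of $\mathcal B^m$ by $O(nk)$ explicit linear inequalities. There are at most $(2n+1)^{16k}$ cells, and they partition $\mathcal B^m$. On a cell with final vector $\bg$ we have $|x_i(\w)-x_i(\bg)|\le1/4$ for every $i$.

\emph{Few non-convex directions.} Fix a cell and let $I=\{i:x_i(\bg)>3/4\}$. For $i\notin I$ we have $x_i\le1$ on the cell, so $\psi(x_i(\w))$ is convex there. For $i\in I$ we have $\psi(x_i(\w))\ge1/2$ on the cell. If $|I|\ge48\Gamma/\eps$, then $\Phi\ge3\Gamma$ on the cell, and we discard it. The discarded cells have total weight at most $e^{-3\Gamma}$.

Otherwise let $Q=\frac{\eps k}{32}\sum_{i\in I}\z_i\z_i^\top$, so that $\tr Q\le\frac32k\Gamma$. Since $\psi(x)+x^2/4$ is convex, the function $\frac\eps8\sum_i\psi(x_i(\w))+\w^\top Q\w$ is convex on the cell. Let $Q_+$ be the part of $Q$ with eigenvalues above $\Gamma$. It has rank at most $3k/2$. The matrix $Q-Q_+$ has norm at most $\Gamma$, and $\Phi$ contains the term $\Gamma\|\w\|^2$. Hence $\Phi(\w)+\w^\top Q_+\w$ is convex on the cell.

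\emph{Pieces.} Tile the range of $Q_+$ by cubes of side $\sqrt{\eps/(48k\Gamma)}$, aligned with its eigenvectors. Split the cell into convex \emph{pieces} according to the cube that contains the projection of $\w$. Over all cells this gives $N_0=n^{O(k)}$ pieces. On the piece whose cube has center $\bv$, the function
\[
\Psi(\w)=\Phi(\w)+(\w-\bv)^\top Q_+(\w-\bv)
\]
is convex and satisfies $0\le\Psi-\Phi\le\eps/32$.

Let $r_0=e^{-3\Gamma}/(2mN_0)$. By convex programming, we either find a ball of radius $r_0$ in a piece or certify that it contains no ball of radius $2r_0$. In the second case we discard the piece. The volume of a convex set is at most its inradius times its surface area, so such a piece occupies at most a $2r_0m$ fraction of $\mathcal B^m$. These pieces have total weight at most $e^{-3\Gamma}$.

\emph{Sampling.} Use Lemma~\ref{lem:LV} to estimate the weight of $e^{-\Psi}$ on each remaining piece, with $\eta=\eps/32$ and $\delta_0=e^{-\Gamma}/N_0$. Choose a piece, or the atom, with probability proportional to its estimated weight. If a piece is chosen, sample from $e^{-\Psi}$ on it. The total time is $n^{O(k)}$.

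All estimates are accurate except with probability $e^{-\Gamma}$, and the last step adds error at most $e^{-\Gamma}$. Apart from these errors, we sample from a measure that is within a factor $e^{\pm\eps/16}$ of the measure defining $P_S$ on everything we kept. Restoring the discarded regions adds weight at most $2e^{-3\Gamma}$. The atom alone has weight $e^{-2\Gamma}$, so this changes the normalized distribution by $O(e^{-\Gamma})$. The restored distribution is within a factor $e^{\pm\eps/8}$ of $P_S$, and so is its average $P'$ over the accurate estimates.
\end{proof}

\section{Proof of Theorem~\ref{th:sparse}}\label{app:sparse}

We encode an assignment by a tensor code and route one unit of flow, through binary trees, to the label of each point, line, and plane of the code. A satisfying assignment uses a single path in each tree. A cheating solution may split its flow. It can lose flow once the pieces fall below $\tau$, but losing a constant fraction requires about $1/\tau$ large entries in a tree. If it has fewer, then the flows describe consistent distributions with small supports, and we decode these into an assignment.

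In this appendix $[t]=\{0,\dots,t-1\}$. Fix an integer $r>2/\zeta$. Implied constants may depend on $r$ and $a$, but not on the small constant $\theta>0$ that appears below, unless they are absorbed into a $\polylog$ factor.

\subsection{Constraints on a Grid}

\begin{lemma}\label{lem:grid}
From $\varphi$ one can compute in polynomial time a power of two $t$, with $\nu\le t^r\le\nu\polylog\nu$, and a set of \emph{checks} on arrays $X:[t]^r\to\F_2^{2r}$. Each check reads at most three cells, all on one axis-parallel line, and each cell is read by $O(1)$ checks. If $\varphi$ is satisfiable, some array passes all checks. Otherwise every array fails $\Omega(t^r)$ checks.
\end{lemma}

\begin{proof}
By the quasi-linear PCP theorem~\cite{BS08,Din07} and degree reduction~\cite{PY91}, we can transform $\varphi$ into a 3-CNF formula with between $\nu$ and $\nu\polylog\nu$ clauses, in which each variable occurs $O(1)$ times. It is satisfiable if $\varphi$ is, and otherwise every assignment violates a constant fraction of its clauses. Let $t\ge4$ be the least power of two such that $t^r$ is at least four times the number of clauses. Place the occurrences of variables in distinct cells, with the occurrences of each clause on one line.

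Let $\pi$ be a permutation of the cells that cycles through the occurrences of each variable and fixes the unused cells. By Bene\v{s} routing~\cite{Ben65}, we can efficiently write $\pi=\pi_{2r-1}\circ\dots\circ\pi_1$, where each $\pi_i$ is a permutation that changes only one coordinate. Write $X=(X_0,\dots,X_{2r-1})$. The checks are the clauses, applied to $X_0$, together with
\[
X_i(\pi_i(z))=X_{i-1}(z)\quad(1\le i\le2r-1),\qquad X_{2r-1}(z)=X_0(z)
\]
for all cells $z$. A satisfying assignment gives an array that passes all checks.

Conversely, give each variable the value of $X_0$ at its first occurrence. If $X_0(\pi(z))\ne X_0(z)$, then a check on the route of $z$ fails, and different cells have disjoint sets of route checks. So each variable with inconsistent occurrences accounts for its own failed check. A violated clause either fails its check or contains such a variable. Hence the number of violated clauses is at most a constant times the number of failed checks.
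\end{proof}

\subsection{Hash Functions That Can Be Inverted on Small Supports}

Let $M=\lceil\log_2(1/\tau)\rceil$, let $\ell$ be the least power of two with $\ell\ge2M^2t/\theta$, and let $b=1+M\log_2\ell$. Note that $t$ divides $\ell$.

\begin{lemma}\label{lem:hash}
There are explicit linear maps $h_j:\F_2^t\to\F_2^b$, for $j\in[\ell]$, such that the first bit of $h_j(x)$ is $x_{j\bmod t}$ and the following holds. Let $W$ be a finite vector space over $\F_2$, and let $\mu$ be a distribution on $\F_2^t\otimes W$ whose support has size at most $2^M$. Then there are maps $\Dec_j:\F_2^b\otimes W\to\mathrm{supp}(\mu)$ with
\[
\E_{j\in[\ell]}\ \Pr_{\sigma\sim\mu}\bigl[\Dec_j((h_j\otimes I)\sigma)\ne\sigma\bigr]\le\theta .
\]
\end{lemma}

\begin{proof}
Identify $[\ell]$ with $\F_\ell$, and view $x\in\F_2^t$ as a polynomial of degree less than $t$ over $\F_\ell$. Fix an irreducible polynomial $E$ of degree $t$ over $\F_\ell$, and put
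\[
h_j(x)=\bigl(x_{j\bmod t},\ x(j),\ (x^2\bmod E)(j),\ \dots,\ (x^{2^{M-1}}\bmod E)(j)\bigr).
\]
Squaring is linear in characteristic two, so $h_j$ is $\F_2$-linear. The expansion theorem of Guruswami, Umans, and Vadhan~\cite[Theorem 3.3]{GUV09}, with their parameter $h=2$, states that every set $\mathcal X$ of at most $2^M$ such polynomials satisfies
\[
\sum_{j}|h_j(\mathcal X)|\ge(\ell-(t-1)M)\,|\mathcal X|.
\]
This holds even without our extra first bit.

First let $W=\F_2$, and decode to a preimage of largest probability. The success probability for $j$ is
\[
\sum_{v}\ \max_{x:\,h_j(x)=v}\mu(x)=\int_0^\infty\bigl|h_j(\{x:\mu(x)>y\})\bigr|\,dy .
\]
Since $\int_0^\infty|\{x:\mu(x)>y\}|\,dy=1$, its average over $j$ is at least $1-tM/\ell$.

For general $W$, a random linear functional $\phi$ on $W$ satisfies $(I\otimes\phi)\sigma\ne(I\otimes\phi)\sigma'$ with probability at least $1/2$ whenever $\sigma\ne\sigma'$. So there are $2M$ functionals that together distinguish all elements of $\mathrm{supp}(\mu)$. From $(h_j\otimes I)\sigma$ we can compute $h_j((I\otimes\phi)\sigma)$ for each of them, and decode $(I\otimes\phi)\sigma$ as above. We output the element of $\mathrm{supp}(\mu)$ that matches the results, or an arbitrary element if there is none. The average error is at most $2M\cdot tM/\ell\le\theta$.
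\end{proof}

\subsection{The Basic System}

A \emph{face} of $[\ell]^r$ is obtained by fixing all but at most two coordinates, so it is a point, a line, or a plane. The \emph{labels} of a face $F$ are the elements of
\[
\Sigma_F=\F_2^{2r}\otimes V_1\otimes\dots\otimes V_r,\qquad
V_i=\begin{cases}\F_2^t&\text{if coordinate $i$ is free in $F$,}\\ \F_2^b&\text{otherwise.}\end{cases}
\]
We regard labels as bit strings, of length at most $t^2\polylog\nu$. An \emph{incidence} is a pair $(F,F')$ in which $F'$ is obtained from $F$ by fixing one more coordinate $i$ to a value $j$. The \emph{restriction} $\sigma|_{F'}$ of $\sigma\in\Sigma_F$ is obtained by applying $h_j$ to the factor $V_i$. Restrictions in different coordinates commute.

The \emph{content} of a label is obtained by taking the first coordinate in every factor $\F_2^b$. Reducing coordinates modulo $t$ maps $F$ to a face of $[t]^r$, and the content is an assignment to the cells of that face. Because the first bit of $h_j(x)$ is $x_{j\bmod t}$, the content of $\sigma|_{F'}$ is the corresponding part of the content of $\sigma$. A label of a line is \emph{valid} if its content passes all checks of Lemma~\ref{lem:grid} whose cells lie on the reduced line.

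For a real number $f$, we define a linear system $\mathcal E(f)$. Its variables are grouped into \emph{blocks}.
\begin{itemize}
\item Each face $F$ has a block of variables $u_{F,\sigma}$, for $\sigma\in\Sigma_F$. For every invalid label $\sigma$ of a line $L$, we impose $u_{L,\sigma}=0$.
\item Each incidence $(F,F')$ has a block with one variable for each node of the complete binary tree whose leaves are the strings $(\sigma',\sigma)\in\Sigma_{F'}\times\Sigma_F$. The root equals $f$. Each internal node equals the sum of its two children. The node $\sigma'$ equals $u_{F',\sigma'}$. The leaf $(\sigma',\sigma)$ equals $u_{F,\sigma}$ if $\sigma'=\sigma|_{F'}$, and it equals $0$ otherwise.
\end{itemize}

\begin{lemma}\label{lem:complete}
If $\varphi$ is satisfiable, then $\mathcal E(1)$ has a $0/1$ solution with at most $\nu^{1+2/r}\polylog\nu$ ones.
\end{lemma}

\begin{proof}
View an array that passes all checks as an element of $\F_2^{2r}\otimes(\F_2^t)^{\otimes r}$. Label each face by applying $h_j$ in every coordinate that is fixed, where $j$ is the value of that coordinate. These labels agree under restriction, and the line labels are valid. Set their variables to one, together with one root-to-leaf path in each tree. There are $O(\ell^r)=\nu\polylog\nu$ blocks, and each has at most $t^2\polylog\nu$ ones.
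\end{proof}

\begin{lemma}\label{lem:sound}
Let $\theta$ be a sufficiently small constant. If $\varphi$ is unsatisfiable and $|f|>2\tau$, then every vector that satisfies all equations of $\mathcal E(f)$ within $\tau$ has at least $\theta^2\ell^{r-2}\min(|f|,1)/\tau$ large entries.
\end{lemma}

\begin{proof}
Let $B=\theta\min(|f|,1)/\tau$, which is at most $2^M$. Suppose that there are fewer than $\theta\ell^{r-2}B$ large entries. Set all other entries to zero. Every equation now holds within $4\tau$. The roots of the trees are large because $|f|>2\tau$, so an equation that involves no large entry now holds exactly.

Call an incidence $(F,F')$ \emph{light} if its own block and the blocks of $F$ and $F'$ each have at most $B$ large entries. The \emph{type} of an incidence records which coordinates are free in $F$ and in $F'$. Fewer than $\theta\ell^{r-2}$ blocks have more than $B$ large entries. For a uniformly random incidence of a given type, each of its three blocks is uniform over at least $\ell^{r-2}$ possibilities. It is therefore light with probability at least $1-3\theta$.

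\medskip\noindent\emph{Step 1: from flows to distributions.}
Let $\mu_F$ be the signed measure $\sigma\mapsto u_{F,\sigma}$, and write $\mu_F|_{F'}$ for its image under restriction. Consider a light incidence. Each variable occurs in at most three of its equations, so the absolute errors of these equations sum to at most $9B\cdot4\tau\le36\theta|f|$. Summing the equations over subtrees gives
\begin{equation}\label{eq:flow}
\bigl\|\mu_F|_{F'}-\mu_{F'}\bigr\|_1\le36\theta|f| ,
\end{equation}
and shows that the total masses of $\mu_F$ and $\mu_{F'}$ are within $36\theta|f|$ of $f$. In particular, both measures have $\ell_1$ norm at least $|f|/2$.

Let $\mathrm{abs}(\mu)$ denote the entrywise absolute value of $\mu$. If the block of $F$ has between $1$ and $B$ large entries, define the distribution $\bar\mu_F=\mathrm{abs}(\mu_F)/\|\mu_F\|_1$. Otherwise let $\bar\mu_F$ be an arbitrary point mass. If a line $L$ belongs to a light incidence, then $\bar\mu_L$ is supported on valid labels.

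Apply Lemma~\ref{lem:hash} to each $\bar\mu_F$ in each free coordinate. This gives a decoder $\Dec_{F,F'}$ for every incidence. Put
\[
\eta_{F,F'}=\Pr_{\sigma\sim\bar\mu_F}\bigl[\Dec_{F,F'}(\sigma|_{F'})\ne\sigma\bigr],\qquad
\Delta_{F,F'}=\eta_{F,F'}+d_{\mathrm{TV}}\bigl(\bar\mu_F|_{F'},\bar\mu_{F'}\bigr).
\]
The average of $\eta_{F,F'}$ over each type is at most $\theta$.

For a light incidence, restriction causes little cancellation. In each fiber of the restriction map, $\sum|\mu_F(\sigma)|-|\sum\mu_F(\sigma)|$ is at most twice the absolute mass of the labels other than the decoded one. Together with~\eqref{eq:flow}, this gives
\[
\bigl\|\mathrm{abs}(\mu_F)|_{F'}-\mathrm{abs}(\mu_{F'})\bigr\|_1\le(2\eta_{F,F'}+72\theta)\,\|\mu_F\|_1 .
\]
After normalizing, we get $\Delta_{F,F'}\le3\eta_{F,F'}+72\theta$. Every incidence has $\Delta_{F,F'}\le2$. So, for each type,
\begin{equation}\label{eq:defect}
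\E\Delta_{F,F'}=O(\theta).
\end{equation}

\noindent\emph{Step 2: from distributions to one labeling.}
For points $p,p'$ on a line $L$, we \emph{transport} a label $v$ of $p$ along $L$ to the label $\Dec_{L,p}(v)|_{p'}$ of $p'$.

Given $p,q\in[\ell]^r$, consider the combinatorial cube whose vertices take each coordinate from $p$ or from $q$. Its edges span lines and its squares span planes. (If $p_i=q_i$, an edge in direction $i$ is still assigned the line in that direction.) Let $\Delta(p,q)$ be the sum of $\Delta_{F,F'}$ over the square--edge and edge--vertex incidences of the cube. For independent uniform $p,q$, each of these incidences is uniform within its type. So $\E\Delta(p,q)=O(\theta)$ by~\eqref{eq:defect}.

Fix $p,q$ and write $\Delta=\Delta(p,q)$. We make two observations.
\begin{enumerate}[label=(\alph*)]
\item Take an edge from $x$ to $x'$, with line $L$. For $\sigma\sim\bar\mu_L$, transport takes $\sigma|_x$ to $\sigma|_{x'}$ except with probability $\Delta$. Hence it maps $\bar\mu_x$ to a distribution within $3\Delta$ of $\bar\mu_{x'}$.
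\item Take a square with plane $F$ and opposite corners $x,x''$, and let $\sigma\sim\bar\mu_F$. For each of its four lines $L$, the distribution of $\sigma|_L$ is within $\Delta$ of $\bar\mu_L$. So both routes around the square take $\sigma|_x$ to $\sigma|_{x''}$, except with probability $8\Delta$. The distribution of $\sigma|_x$ is within $2\Delta$ of $\bar\mu_x$. Hence the two routes agree on $v\sim\bar\mu_x$, except with probability $10\Delta$.
\end{enumerate}
Each ordering of the $r$ coordinates gives a path from $p$ to $q$. Start with $v\sim\bar\mu_p$. By (a), the label that reaches a vertex $x$ of such a path has distribution within $O(\Delta)$ of $\bar\mu_x$. By (b), swapping two consecutive steps then changes the final label with probability $O(\Delta)$. So all $r!$ paths deliver the same label to $q$, except with probability $O(\Delta)$.

By averaging, we can fix $p$ and $v$ so that all paths agree for all but an $O(\theta)$ fraction of the points $q$. Let $Y_q$ be the label delivered by the path in the order $1,\dots,r$. For a line $L$ in direction $i$, let $x$ be its point with $x_i=p_i$. Transport $v$ to $x$ along the other coordinates in increasing order, and apply $\Dec_{L,x}$. Call the result $Y_L$. It depends only on $L$, and for every $q\in L$ the label $Y_L|_q$ is the one delivered by some path from $p$ to $q$. Also $Y_L\in\mathrm{supp}(\bar\mu_L)$.

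Call $q$ \emph{good} if, for each of the $r$ lines $L$ through it, $Y_L$ is valid and $Y_L|_q=Y_q$. We have shown that all but an $O(\theta)$ fraction of the points are good.

\medskip\noindent\emph{Step 3: from the labeling to an array.}
For every coordinate $i$ and every $z\in[t]$, independently choose a uniform $j_i(z)\in[\ell]$ that is congruent to $z$ modulo $t$. This embeds $[t]^r$ in $[\ell]^r$, takes lines into lines, and takes a uniform cell to a uniform point. Fix a choice for which only $O(\theta t^r)$ cells go to points that are not good.

Assign to each cell the content of $Y_q$, where $q$ is its image. If all cells of a check go to good points, then their values agree with the content of one valid line label, so the check passes. Thus the array fails only $O(\theta t^r)$ checks. For small $\theta$, this contradicts Lemma~\ref{lem:grid}.
\end{proof}

\subsection{Many Disjoint Solutions}

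\begin{proof}[Proof of Theorem~\ref{th:sparse}]
Take a complete binary tree of depth $\lceil\log_2(G+1)\rceil$, which we call the \emph{selector}. Give each node $x$ a variable $v_x$ and $\ell^r$ further variables, its \emph{copies}, each constrained to equal $v_x$. Require each internal node to equal the sum of its two children. For each leaf $\rho$, add the system $\mathcal E(v_\rho)$ on fresh variables.

All equations are homogeneous, with at most three variables and coefficients $\pm1$. They form the matrix $H$. Let $J$ consist of the selector variables and their copies, and let column $0$ be the root of the selector. Labels have length at most $\nu^{2/r}\polylog\nu$ and $2/r<\zeta$, so the construction takes time at most $2^{\nu^\zeta}$ for large $\nu$.

\emph{Part (i).} For a leaf $\rho$, define $\bu^\rho$ as follows. Set the variables on the path to $\rho$, and their copies, to one. Use the solution of Lemma~\ref{lem:complete} in the system attached to $\rho$. Set everything else to zero. This vector satisfies all equations and has at most $\nu^{1+2/r}\polylog\nu\le K$ ones. Outside $J$, different leaves use different variables.

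\emph{Part (ii).} Let $\varphi$ be unsatisfiable, and let $\bu$ have $\|H\bu\|_\infty\le\tau$ and at most $G$ large entries. Call a selector node $x$ \emph{active} if $|v_x|>2\tau$. All copies of an active node are large, so at most $G/\ell^r$ nodes are active. Lemma~\ref{lem:sound} and the bound $\ell^{r-2}\ge\nu^{1-2/r}$ give
\[
\sum_{\text{active leaves }\rho}\min(|v_\rho|,1)\le\frac{\tau G}{\theta^2\ell^{r-2}}\le\frac{\nu^{2/r-\zeta}}{\theta^2}=o(1).
\]
In particular, every minimum in this sum equals $|v_\rho|$.

Now start from any node $x$, and repeatedly replace an active internal node by its two children. Each replacement adds an error of at most $\tau$ and creates at most two inactive nodes. Hence
\[
|v_x|\le2\tau+\frac{5\tau G}{\ell^r}+\sum_{\text{active leaves }\rho}|v_\rho|=o(1).
\]
Each copy is within $\tau$ of its node. So all entries in $J$ have absolute value at most $1/4$ for large $\nu$.
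\end{proof}

\end{document}
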